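# Nearly Tight Bounds for the VC-Dimension of Recurrent ReLU Networks with Arbitrary Feedback Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be any directed graph on $h$ units. We bound the VC-dimension of the recurrent ReLU network that has the edges of $G$ as its feedback connections, $n$ inputs wired to every unit, $w$ adjustable parameters, and $r$ repetitions. Let $w_v$ be the number of parameters of unit $v$, let $P_v$ be the number of walks of length less than $r$ from $v$ to the output, and put $\Psi=\sum_v w_v\log(wrP_v)$. When $n\ge 8$ and $r\ge Ch^2$, the VC-dimension is $O(\Psi\log wr)$ and $\Omega(\Psi/\log wr)$ for every $G$, with absolute constants. When $G$ is strongly connected with spectral radius $\rho$, it is therefore $w(1+r\log\rho)$ up to logarithmic factors. For fixed $G$ it is $\Theta(r)$ if two cycles of $G$ meet, and $O(\log^2 r)$ otherwise.

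## 1. Introduction

The VC-dimension [14] governs the number of examples needed to learn a class of functions [3]. Someone who has designed a network would therefore like to know the VC-dimension of that network. The classical results on recurrent networks answer a different question: how large can it be among all networks of a given size?

Koiran and Sontag [8] proved the upper bound $O(w^2r)$ for piecewise polynomial activation functions, and constructed sigmoidal networks of VC-dimension $\Omega(wr)$. Sakurai [11] brought the number $h$ of units and the depth $s$ of the repeated part into the bounds. For piecewise linear units with a bounded number of segments he gave the order $wrs\log(h/s)$. Bartlett, Harvey, Liaw and Mehrabian [1] proved nearly matching worst-case bounds for feedforward ReLU networks, and Liang and Chen [9] recently treated looped networks with a prescribed order of calls to their modules. In all these works the networks that attain the bounds are wired for the purpose. Feedback does not always have so large an effect: for linear recurrences the dependence on $r$ is logarithmic [4].

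Sakurai points out that his upper bounds ignore the architecture, and he tries to attain them for as many shapes of network as possible. He also observes that for threshold units with constant input the growth in $r$ eventually stops. This leaves the question of how much one more repetition adds to a given network. We answer it for the standard ReLU recurrent network with an arbitrary sparsity pattern.

Up to logarithmic factors, each parameter contributes the logarithm of the number of walks from its unit to the output. In a strongly connected network, the contribution per parameter and per repetition is thus $\log\rho$, the topological entropy [10] of the graph. The following table shows some cases, with logarithmic factors omitted.

| Feedback graph | VC-dimension |
|---|---|
| diagonal, triangular, or a single ring | between $w$ and $wh$, whatever $r$ is |
| two rings of length about $h/2$ with one common unit | $wr/h$ |
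| any graph with all out-degrees at least 2 | $wr$ |

The difficulty in the lower bound is that the weights are shared in time. A ReLU unit is monotone, so folding a signal requires two routes that carry it with opposite signs. But walks that traverse the same two cycles in different orders have the same product of weights, and there are graphs in which all short parallel routes are of this kind. For these graphs we store many copies of a signal, with alternating signs, in the delays of a cycle, and fold all the copies at once.

Our two bounds differ by a factor $O(\log^2 wr)$. The lower bound uses time-varying input, eight input lines, and $r\ge Ch^2$. We do not close the gap that [11] leaves for piecewise polynomials of degree two or more.

## 2. Terminology

A *feedback graph* $G$ is a directed graph on the units $1,\dots,h$. Loops are allowed and multiple edges are not. One unit $o$ is the *output unit*, and we assume that it can be reached from every unit. A *walk* may repeat units and edges, and its *length* is its number of edges. A *cycle* does not repeat units.

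Given inputs $u(1),\dots,u(r)\in\mathbb R^n$, the network computes
$$g_v(t)=b_v+\sum_{i=1}^n\beta_{iv}u_i(t)+\sum_{v'\to v}a_{v'v}\,y_{v'}(t-1),\qquad y_v(t)=\sigma(g_v(t)),$$
where $\sigma(x)=\max(x,0)$ and $y_v(0)=0$. We call $g_v(t)$ the *net input*. The network outputs 1 if $g_o(r)>0$ and 0 otherwise. If $o$ has no outgoing edge, it is an ordinary linear readout.

All the numbers $b_v,\beta_{iv},a_{v'v}$ are adjustable. Unit $v$ has $w_v=n+1+\operatorname{indeg}(v)$ of them, and $w=\sum_v w_v$. We write $\mathrm{VC}$ for the largest number of input sequences on which the network realizes every labeling.

The *unfolded graph* has the *nodes* $(v,t)$ for $1\le t\le r$, and an edge $(v',t-1)\to(v,t)$ for each edge $v'\to v$ of $G$. Its *output node* is $(o,r)$.

We assume $r\ge h$. Let $P_v\ge1$ be the number of walks from $v$ to $o$ of length less than $r$, and put
$$Z=wr,\qquad \Psi=\sum_v w_v\log(ZP_v).$$
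The unfolded graph has at most $Z$ nodes and at most $Z$ edges. Logarithms are to base 2 unless a base is shown. Implied constants are absolute unless we say otherwise.

## 3. Determination of the VC-dimensions

For upper bounds we count sign patterns of polynomials in the parameters, following Goldberg and Jerrum [6]. We use this form of Warren's theorem [15].

**Lemma 3.1** ([1, Lemma 17]). *Let $f_1,\dots,f_M$ be real polynomials of degree at most $d$ in $p\le M$ variables. The vector $(\mathbf 1[f_j>0])_{j\le M}$ takes at most $2(2eMd/p)^p$ values.*

For lower bounds we divide the network, as in [11], into an encoder that selects a real number and a decoder that reads its bits. Our decoders fold the number repeatedly, as the logistic and tent maps do in [11, 13].

A *fold* is a function $V:\mathbb R\to\mathbb R$ with $V(0)=0$ that is linear on each side of 0, with nonzero slopes of opposite signs.

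**Lemma 3.2.** *For any folds $V_1,\dots,V_k$ there are constants $d_1,\dots,d_k$ such that the numbers*
$$\zeta_0=\xi,\qquad \zeta_l=V_l(\zeta_{l-1})+d_l\quad(1\le l\le k)$$
*take all $2^{k+1}$ patterns of nonzero signs as $\xi$ ranges over $\mathbb R$.*

*Proof.* The case $k=0$ is clear. By induction, choose $d_2,\dots,d_k$ and a finite set $E$ of values of $\zeta_1$ that gives all sign patterns of $\zeta_1,\dots,\zeta_k$. The fold $V_1$ maps the positive numbers and the negative numbers onto the same open half-line. Choose $d_1$ so that this half-line contains $E-d_1$. □

## 4. The VC-dimension of recurrent networks

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every feedback graph, every $n\ge8$ and every $r\ge Ch^2$,*
$$c\,\frac{\Psi}{\log Z}\ \le\ \mathrm{VC}\ \le\ C\,\Psi\log Z .$$

The two halves are proved in Sections 5 and 6. The corollaries below keep the same assumptions on $n$ and $r$.

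**Corollary 4.2.** *Suppose that $G$ is strongly connected and has an edge, and let $\rho$ be the spectral radius of its adjacency matrix. Then*
$$\mathrm{VC}=\Omega\Big(w+\frac{wr\log\rho}{\log Z}\Big)\qquad\text{and}\qquad \mathrm{VC}=O\big(wr\log\rho\,\log Z+w\log^2Z\big).$$

*Proof.* There are at most $\rho^k$ closed walks of length $k$ at $v$. Appending a fixed shortest walk from $o$ to $v$ gives $P_v\le r\rho^{r+h}$.

There are at least $\rho^{r-2h}$ walks of length $r-2h$ in $G$, and at least a fraction $h^{-2}$ of them have the same ends. Joining these to $v$ and to $o$ gives $P_v\ge\rho^{r-2h}/h^2$. Hence $\Psi=\Theta(wr\log\rho+w\log Z)$. □

**Corollary 4.3.** *If every unit has out-degree at least 2, then $\mathrm{VC}=\Omega(wr/\log Z)$.*

*Proof.* At least $2^{r-h}$ walks of length $r-h$ start at each unit, and each can be continued to $o$ in fewer than $h$ steps. □

**Corollary 4.4.** *If no unit lies on two distinct cycles, then $\mathrm{VC}=O(wh\log^2Z)$. Otherwise $\mathrm{VC}=\Theta(r)$, with constants depending on $G$ and $n$.*

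*Proof.* In the first case every strong component is a single unit or a single cycle. A walk from $v$ is then determined by its length, the edges it takes between components, and the times at which it takes them. So $\log P_v=O(h\log Z)$.

In the second case the upper bound is in Theorem 5.1. The lower bound follows from Lemmas 6.3, 6.5 and 6.6. □

## 5. Upper bounds for recurrent networks

**Theorem 5.1.** *For every feedback graph, every $n\ge1$ and every $r\ge h$, we have $\mathrm{VC}=O(\Psi\log Z)$ and $\mathrm{VC}=O(whr)$.*

The second bound is the standard one [6, 8, 11]. For the first we adapt the layer-by-layer count of [1, 2]. In place of layers we use stages defined by a doubling rule, like the one for heavy paths in a tree [12]. Path counts also appear in [1], in a bound on the number of pieces of a network with one input.

*Proof.* Suppose that $N$ sequences are shattered.

On each sequence, each net input is one of at most $2^{hr}$ polynomials of degree at most $r$ in the parameters. The signs of all these polynomials determine the outputs. Lemma 3.1 gives $N=O(whr)$.

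For the first bound, let $P(x)$ be the number of paths from a node $x$ to the output node. Discard the nodes with $P(x)=0$. *Band $k$* consists of the nodes with $Z^k\le P(x)<Z^{k+1}$. The band number does not increase along edges.

If $x$ and $x'$ are in the same band, there are at most $P(x)/P(x')<Z$ paths from $x$ to $x'$. Let $\nu(x')$ be the number of paths inside the band that end at $x'$, including the trivial path. Then
$$\nu(x')\le Z^2,\qquad \nu(x')=1+\sum_x\nu(x),$$
where the sum is over the predecessors of $x'$ in its band.

A *stage* consists of the nodes of one band with one value of $\lfloor\log\nu\rfloor$. Each band has at most $3\log Z$ stages. Order the stages by decreasing band number, and within a band by increasing $\nu$. By the formula for $\nu$, a node has at most one predecessor in its own stage. Its other predecessors lie in earlier stages.

Call a node *active* if its net input is positive. Consider a stage in band $k$, and fix which nodes of earlier stages are active on each sequence. The outputs of those nodes are then fixed polynomials.

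From a node $x$ of the stage, follow the chain of predecessors inside the stage. The polynomial expression for the net input of $x$ is determined by the nearest inactive node on this chain, or by the absence of one. So there are at most $r$ candidate polynomials for $x$, each of degree at most $r$. By induction on time, the signs of all the candidates determine which nodes of the stage are active.

There are at most $NZ^2$ candidates. They involve only the
$$p_k=\sum_{v:\,P_v\ge Z^k}w_v$$
parameters of the units with $P_v\ge Z^k$. By Lemma 3.1, the stage multiplies the number of activity patterns by at most $(4eNZ^3)^{p_k}$. Since $\sum_kp_k\le\Psi/\log Z$, we obtain
$$N\le3\Psi\log(4eNZ^3).$$
Finally, $P_v\le rh^r$ gives $\Psi=Z^{O(1)}$. Therefore $N=O(\Psi\log Z)$. □

## 6. Lower bounds for recurrent networks

**Theorem 6.1.** *If $n\ge8$ and $r\ge Ch^2$ for a sufficiently large absolute constant $C$, then $\mathrm{VC}=\Omega(\Psi/\log Z)$.*

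We assume these bounds on $n$ and $r$ throughout the section. We first show how the input can direct a computation in the unfolded graph. We then construct two decoders, and prove that one of them suits each unit.

### 6.1. Programs

A *base network* is specified by a set of *passive* units, not containing $o$, and by weights $a_e$ on the edges of $G$. We require $a_e\ge0$ on edges into passive units. The other units are *steered*. The remaining parameters are set as follows, where $\varepsilon>0$ will tend to 0.

- A steered unit $v$ has bias 0 and weights $1,v,\dots,v^6$ from the first seven inputs.
- A passive unit has bias $\varepsilon^{-1/2}$ and weight 0 from these inputs.
- The other inputs are *spare*, and all weights from them are 0.

The edges of $G$ and the connections from spare inputs are the *test connections*. Exactly $w_v-8\ge w_v/9$ of them enter $v$. To store a labeling, we add $\varepsilon\eta_e$ to the weight of each test connection $e$.

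A *program* declares each node of a steered unit to be one of the following:

- *blocked*;
- *open*, with an *amplitude* $\mu\ge0$;
- a *hinge*, with a *level* $c\in\mathbb R$.

At each time, at most three steered nodes may be unblocked. The output node is always a hinge. The program also gives each spare input an amplitude at each time. Unless we say otherwise, steered nodes are blocked and prescribed amplitudes are 0.

Blocked nodes and hinges have amplitude 0. A node $x$ of a passive unit is regarded as open, with amplitude $\mu_x=\sum_{x'\to x}a_{x'x}\mu_{x'}$.

Put $\psi_x(z)=0$ at a blocked node, $\psi_x(z)=z$ at an open node, and $\psi_x(z)=\sigma(c+z)-\sigma(c)$ at a hinge of level $c$. The *signal* at a node $x=(v,t)$ is defined by
$$z_x=\sum_{x'\to x}\big(a_{x'x}\,\psi_{x'}(z_{x'})+\eta_{x'x}\,\mu_{x'}\big)+\sum_{i\ \mathrm{spare}}\eta_{iv}\,\mu_{i,t}.\tag{6.1}$$
The terms $\eta\mu$ are called *injections*. If the output node has level $c$, the program *computes* the function $c+z_{(o,r)}$ of $\eta$.

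**Lemma 6.2.** *Suppose that $N$ programs for one base network compute functions that take all $2^N$ patterns of nonzero signs as $\eta$ varies. Then $\mathrm{VC}\ge N$.*

*Proof.* We turn each program into an input sequence that does not depend on $\eta$. A spare input of amplitude $\mu$ receives the value $\mu/\varepsilon$.

The first seven inputs add to the net input of a steered unit $v$ an arbitrary polynomial in $v$ of degree at most 6. Such a polynomial can take prescribed values at up to three units $v_j$ and be as negative as we wish at all the others. Indeed, interpolate the prescribed values and subtract a large multiple of $\prod_j(v-v_j)^2$. This is the usual proof that cyclic polytopes are neighborly [5].

Proceeding in time, we can therefore make the net inputs $\bar g_x$ of the base network equal to $c$ at hinges, equal to $\mu/\varepsilon+\varepsilon^{-1/2}$ at open steered nodes, and at most $-\varepsilon^{-1/2}$ at blocked nodes. At passive nodes, $\bar g_x\ge\varepsilon^{-1/2}$ holds automatically. At every node, $\varepsilon\sigma(\bar g_x)\to\mu_x$.

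Now add $\varepsilon\eta$ to the test weights. By induction on time,
$$g_x-\bar g_x\to z_x,\qquad \sigma(g_x)-\sigma(\bar g_x)\to\psi_x(z_x)$$
as $\varepsilon\to0$. Only finitely many $\eta$ are needed, so one small $\varepsilon$ serves for all of them. □

### 6.2. The decoder along a walk

Two walks are *odd partners* if they have the same ends and the same length, and some edge of $G$ is used an odd number of times by the two together.

Let $k_v$ be the largest $k$ for which some walk from $v$ to $o$, of length at most $r-2$, contains $k$ non-overlapping segments that each have an odd partner.

**Lemma 6.3.** $\mathrm{VC}\ge\frac1{18}\sum_vw_v(k_v+1)$.

*Proof.* Use no passive units. Give the edges algebraically independent absolute values and independent random signs. The products of the weights along two odd partners have opposite signs with probability $1/2$.

Fix a walk and partners for each $v$. Let $k'_v$ be the number of its segments for which the two signs are opposite. We can choose the signs so that
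$$\sum_vw_v(k'_v+1)\ge\tfrac12\sum_vw_v(k_v+1).$$

Place the walk of $v$ in the unfolded graph so that it ends at the output node. Let $S$ be one of these $k'_v$ segments and $S'$ its partner. They are paths between the same nodes $x$ and $x'$.

For a set $X$ of nodes, let $\gamma(X)$ be the sum of the weight products of all paths from $x$ to $x'$ within $X$. If $X$ contains $S$ or $S'$, then $\gamma(X)\ne0$ by algebraic independence. A path has only one node at each time, so $\gamma(S)$ and $\gamma(S')$ are the two weight products. They have opposite signs.

Pass from $S$ to $S\cup S'$ and then to $S'$, one node at a time. We find a set $X$ and a node $x^*\notin X$, both within $S\cup S'$, such that
$$\gamma(X)\,\gamma(X\cup\{x^*\})<0.$$
Open $X$ and make $x^*$ a hinge. The signal at $x^*$ is a nonzero multiple of $z_x$. Hence $z_{x'}$ is a function of $z_x$ with two linear pieces, of slopes $\gamma(X)$ and $\gamma(X\cup\{x^*\})$. The level of the hinge puts the break point wherever we like. So the segment applies a fold, up to an additive constant, with at most two unblocked nodes at a time.

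Let $e$ be a test connection into $v$. The walk starts at time 2 or later. We can therefore give the tail of $e$ amplitude 1 at the time when it feeds the first node of the walk. The signal at that node is $\eta_e$.

For $0\le l\le k'_v$, open the walk and apply the folds of its first $l$ such segments. With suitable levels, this program computes a nonzero multiple of the number $\zeta_l$ of Lemma 3.2 for $\xi=\eta_e$. The variables $\eta_e$ can be chosen independently. Lemma 6.2 now gives $\mathrm{VC}\ge\sum_v(w_v/9)(k'_v+1)$. □

### 6.3. The decoder on a double cycle

A *double cycle* $\Theta$ is a union of two distinct cycles $C_1,C_2$ in which exactly one unit, the *hub*, has two incoming edges. Its *size* $|\Theta|$ is its number of units. Any strong component that is neither a single unit nor a single cycle contains a double cycle: take a cycle and a path that leaves it and first returns to it.

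Write the lengths of $C_1$ and $C_2$ as $\delta p$ and $\delta q$, with $p$ and $q$ coprime. We call $\Theta$ *skew* if $\min(p,q)\ge12$.

We choose disjoint double cycles greedily. Among the remaining units, choose a double cycle of least size. Its *basin* is the set of remaining units that can reach it. Remove the basin and repeat. A unit that remains cannot reach a unit that has been removed.

For $v$ in the basin of $\Theta$, put $\theta(v)=|\Theta|$. The *height* of $v$ is its distance to $\Theta$. At each unit of positive height, fix a *drain edge* to a unit of the basin whose height is one less.

**Lemma 6.4.** *If $v$ can reach a double cycle of size $s$, then $v$ lies in a basin and $\theta(v)\le s$. A unit of a chosen double cycle $\Theta$ has at most two predecessors in $G$ that lie on $\Theta$.*

*Proof.* As long as $v$ remains, so does every double cycle that it can reach. This gives the first statement.

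Suppose that $v\in\Theta$ has three predecessors on $\Theta$. In the subgraph induced by the units of $\Theta$, take a tree of shortest paths from $v$. The tree paths to two nearest predecessors, with their edges back to $v$, form a double cycle. It omits the third predecessor, contrary to the choice of $\Theta$. □

**Lemma 6.5.** *If $v$ lies in the basin of a double cycle that is not skew, then $k_v+1\ge r/(22\,\theta(v))$.*

*Proof.* The walk with $q$ turns around $C_1$ and the walk with $p$ turns around $C_2$ both have length $\delta pq\le11\theta(v)$. They are odd partners, because $p$ or $q$ is odd and each cycle has its own edge into the hub. Go from $v$ to the hub, repeat the first walk for at most $r/2$ steps, and go on to $o$. □

For a skew double cycle these partners may be far too long. The next lemma obtains the same rate by another construction.

**Lemma 6.6.** *We have $\mathrm{VC}=\Omega\big(\sum_vw_v\,r/\theta(v)\big)$, where the sum is over the basins of the skew chosen double cycles.*

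*Proof.* We proceed in five steps.

**Step 1: the base network.** Select each skew chosen double cycle independently with probability $1/2$. For a selected $\Theta$, let $E_\Theta$ consist of the test connections into its basin, except those with both ends on $\Theta$ and those whose tail is on another selected double cycle.

By Lemma 6.4, at least $\max(w_v-10,1)\ge w_v/11$ test connections into a unit $v$ of the basin do not have both ends on $\Theta$. For each of them, with probability at least $1/4$, $\Theta$ is selected and the connection belongs to $E_\Theta$. We may therefore fix a selection with
$$\sum_{\Theta\ \mathrm{selected}}\frac{|E_\Theta|}{|\Theta|}\ \ge\ \frac1{44}\sum_v\frac{w_v}{\theta(v)}.\tag{6.2}$$
We set $\eta_e=0$ outside the disjoint sets $E_\Theta$.

The passive units are the units of the selected double cycles other than the hubs and $o$. In each selected double cycle, the two edges into the hub get weight $-1$. Its other edges, and the drain edges of its basin, get weight $1$. All other edges get weight 0 until Step 5.

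Fix a selected $\Theta$. If $o$ lies on $\Theta$ and is not its hub, we keep $o$ open before time $r$, with the amplitudes it would have as a passive unit. Apart from $o$ and the hub, at most one steered unit will be unblocked at any time.

Write $z(t)$ for the signal at the hub at time $t$. Equation (6.1) becomes
$$z(t)=-\psi_{t-\delta p}\big(z(t-\delta p)\big)-\psi_{t-\delta q}\big(z(t-\delta q)\big)+H(t).\tag{6.3}$$
Here $H(t)$ collects the injections that arrive at the hub at time $t$ without having passed through it before.

**Step 2: the encoder.** The *probe* of a connection $e\in E_\Theta$ consists of the following instructions.

- If the tail of $e$ is not on $\Theta$, give it amplitude 1 for one time step.
- If the tail is on $\Theta$, open one node of the hub, the *launch node*, with amplitude 1. This amplitude travels around both cycles and passes the tail.
- If the head of $e$ is not on $\Theta$, open it at the time when the amplitude reaches it through $e$. Then follow the drain edges to $\Theta$, opening one node at each time.

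A run of the probe produces linear forms $H(t)$ in the variables of $E_\Theta$. They vanish outside an interval of $3h$ steps, and they vanish at the launch node.

We claim that the forms produced by all the probes span a space of dimension at least $|E_\Theta|/2$. Give each variable the height of the head of its connection. For each $e$, some form of its probe contains $\eta_e$, at most one other variable of the same height, and otherwise only variables of smaller height. There are two cases.

- The head is on $\Theta$. All relevant injections occur at the same time, and at most two units of $\Theta$ deliver their injections to the hub at any given time.
- The head is off $\Theta$. Its signal is $\eta_e$, plus possibly one variable whose tail is on the other cycle. This signal reaches the hub with a nonzero coefficient. Every other injection that reaches the hub occurs at a smaller height.

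At each height, the leading parts of these forms have at most two variables each and together contain every variable. Their rank is thus at least half the number of variables of that height. This proves the claim.

For a probe and a time $t_0$ in its run, put
$$\xi(t_0)=\sum_{j\ge0}(-1)^jH(t_0+j\delta p).$$
Since $H(t_0)=\xi(t_0)+\xi(t_0+\delta p)$, these forms span the same space. Choose at least $|E_\Theta|/2$ linearly independent ones. We now construct programs for one of them, denoted by $\xi$.

**Step 3: storing copies.** Fix a time $T$. Name the hub node at time $T+\delta(ip+jq)$ by the *cell* $(i,j)\in\mathbb Z^2$. The cells $(i,j)$ and $(i+q,j-p)$ name the same node. Put
$$\hat z(i,j)=(-1)^{i+j}z\big(T+\delta(ip+jq)\big).$$
In terms of $\hat z$, equation (6.3) says that a cell adds what it receives from $(i-1,j)$ and from $(i,j-1)$, together with $(-1)^{i+j}H$.

An open cell passes on $\hat z$. Up to an additive constant, a hinge passes on $\max(\hat z,c')$ if $i+j$ is even and $\min(\hat z,c')$ if $i+j$ is odd. The number $c'$ is ours to choose.

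Choose an integer $m\equiv p+q\pmod2$ with $\min(p,q)/6\le m\le\min(p,q)/3$. This is possible because $\Theta$ is skew. For $k\in\mathbb Z$ put
$$i_k=\lfloor kq/m\rfloor,\qquad j_k=-\lfloor kp/m\rfloor .$$
Consecutive terms of either sequence differ by at least 3. *Row $k$* is the line $j=j_k$. Rows $k$ and $k+m$ consist of the same nodes, and their values of $\hat z$ differ by the factor $(-1)^{p+q}=(-1)^m$.

We load the rows $k=0,\dots,m-1$ one after another, so that row $k$ carries $\hat z=(-1)^k\xi$. By the parity of $m$, this then holds for every $k\in\mathbb Z$.

To load a row, run the probe twice. The delay between the two runs is an odd multiple of $\delta p$ between $3h$ and $5h$. Time the runs so that the instant $t_0$ of the second run falls on a cell of the row, and open the row from that cell onward. The row accumulates $\pm\xi$. Waiting another $\delta p$ steps before starting reverses the sign, so we can obtain the sign we need.

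A row loaded earlier receives each form $H(t)$ twice or not at all. The two receiving cells have opposite parities, so the contributions cancel.

A launch node outside the open rows causes no interference either. It has a nonzero signal only if it lies on a line $j=j_k+1$. Its successors then lie on the lines $j_k+1$ and $j_k+2$, and are blocked.

Each row takes $O(h)$ steps to load, and $m\le h$. We can thus choose $T=O(h^2)$ so that all runs are over by time $T-3h$.

**Step 4: folding.** Keep the rows open. For each $k'$, also open the column $i=i_{k'}$ from the cell $(i_{k'},j_{k'})$ upward. The cell $(i_{k+l},j_k)$, for $l\ge0$, is a *crossing of layer $l$*. Its time lies between $T-|\Theta|$ and $T+(6l+1)|\Theta|$.

We arrange that
$$\hat z(i_{k+l},j_k)=(-1)^k\zeta_l+\text{constant},\tag{6.4}$$
where the $\zeta_l$ are given by Lemma 3.2 with every fold equal to the absolute value. Step 3 gives (6.4) for $l=0$.

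A crossing of layer $l\ge1$ is fed by two crossings of layer $l-1$. One lies to its left in row $k$, and the other lies below it in row $k+1$. Up to constants, they carry $\zeta_{l-1}$ and $-\zeta_{l-1}$ in some order. Carrying a signal together with its negative is the dual-rail idea used for monotone circuits [7].

Each of the two connecting stretches has at least two interior cells, and hence one of each parity. Turn one cell of each stretch into a hinge that breaks at $\zeta_{l-1}=0$. Use maxima if $k$ is even and minima if $k$ is odd. Then (6.4) follows from
$$\max(\zeta,0)+\max(-\zeta,0)=|\zeta|,\qquad \min(\zeta,0)+\min(-\zeta,0)=-|\zeta| .$$
We make these choices for $0\le k<m$. They extend consistently to all $k$, because replacing $k$ by $k+m$ changes the parity of $k$ exactly when it changes the parity of the cells.

**Step 5: the output.** To read $\zeta_l$, take a crossing $x$ of layer $l$. Block every hub node later than $x$, except that the row of $x$ stays open, without hinges, up to its first cell more than $h$ steps after $x$.

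These row cells receive nothing from below. Indeed, a column cell just below one of them is later than $x$ by at least $\delta(p\lfloor q/m\rfloor-q)>0$, and so is blocked.

It remains to connect the row to $o$. Contract each selected double cycle to a point, and choose a spanning tree directed toward the point containing $o$. Call its edges *exits*. From the last open cell of the row, follow exits and edges of selected double cycles to $o$ in fewer than $h$ steps. Open the steered nodes on the way.

The whole program lasts at most $O(h^2)+6l|\Theta|$ steps. For $l\le r/(12|\Theta|)$ we can shift it in time so that it ends at the output node.

Now replace the base weights on the selected double cycles, their drain edges and the exits by nearby algebraically independent numbers. Keep all of them positive except those that were $-1$. There are finitely many programs and finitely many relevant values of $\eta$, and the signals depend continuously on the base weights. A sufficiently small change therefore preserves the sign of the difference between $\hat z_x$ and the constant in (6.4).

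We check that the signal at the output node is a nonzero multiple of $z_x$. After the probes and before the final route, the unblocked units are the hub of $\Theta$, the passive units, and possibly $o\in\Theta$. Every cycle of nonzero weights among them passes through that hub, and a path among them that leaves $\Theta$ cannot return to it. In particular, all injections are over by time $T-2h$.

Consider a path that carries a signal from an injection to the output node. Between time $T-2h$ and the final route, it visits the hub at least once in every $h$ steps. Consecutive visits are joined along $C_1$ or $C_2$. Its first visit later than $x$ is in the row of $x$, so the path passes through $x$.

Between $x$ and the output node there are no hinges or injections. The output signal is therefore $\gamma z_x$, where $\gamma$ is a nonempty sum of products of base weights. Algebraic independence gives $\gamma\ne0$. With a suitable level at the output node, the program computes a function with the sign of $\zeta_l$ on all relevant $\eta$, or with the opposite sign on all of them.

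Each form $\xi$ thus gives at least $r/(12|\Theta|)$ programs. The forms chosen for all the selected double cycles are linearly independent, so their values can be prescribed freely. Lemmas 3.2 and 6.2 give
$$\mathrm{VC}\ \ge\ \sum_{\Theta\ \mathrm{selected}}\frac{|E_\Theta|}{2}\cdot\frac{r}{12|\Theta|},$$
and (6.2) completes the proof. □

### 6.4. Choosing the decoder

**Lemma 6.7.** *Let $S\ne S'$ be walks with the same ends and the same length. Either $S$ has an odd partner, or the union of $S$ and $S'$ contains a double cycle.*

*Proof.* Suppose that the union contains no double cycle and that $S'$ is not an odd partner of $S$. Each strong component of the union is a single unit or a single cycle. An edge between components is used at most once by each walk, and hence by both.

The two walks therefore visit the same components, entering and leaving them at the same units. They differ only in their numbers $m_j$ and $m'_j$ of full turns around the cycles.

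Let $2^a$ be the largest power of 2 that divides all the differences $m'_j-m_j$. The walk with $m_j+(m'_j-m_j)/2^a$ turns around the $j$th cycle has the same ends and length as $S$. Its number of turns differs from that of $S$ by an odd number on some cycle, so it is an odd partner of $S$. □

**Proof of Theorem 6.1.** Put $L_v=\log_Z(ZP_v)$, so that $\Psi/\log Z=\sum_vw_vL_v$. We claim that each unit $v$ satisfies
$$k_v+1\ge L_v/8\qquad\text{or}\qquad v\text{ lies in a basin and }\ r/\theta(v)\ge L_v/8.\tag{6.5}$$
We may assume $L_v>4$.

Classify the walks counted by $P_v$ by their length and their middle unit. One class has at least $P_v/Z$ members. Splitting these walks in the middle, we find at least $(P_v/Z)^{1/2}$ walks with common ends and a common length of at most $r/2$. All of them can be reached from $v$. Regard them as paths in the unfolded graph with a common final node.

Suppose that a node $x$ has $M\ge2$ paths to this final node. On each path, take the first node that can be reached from $x$ in two different ways. The part of the path up to that node is determined by its last edge. Hence some node $x'$ is joined to $x$ by two paths and has at least $M/Z$ paths to the final node.

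Repeating this argument gives $\lambda$ consecutive segments, each admitting two different walks, where
$$\lambda\ \ge\ \tfrac12\log_Z(P_v/Z)\ =\ L_v/2-1\ \ge\ L_v/4 .$$
At least half of the segments have length at most $r/\lambda$. Apply Lemma 6.7 to these.

If all of them have odd partners, join the two ends of the whole walk to $v$ and to $o$ by shortest walks. The total length is at most $r-2$, so $k_v\ge\lambda/2\ge L_v/8$. Otherwise $v$ can reach a double cycle of size at most $2r/\lambda$, and Lemma 6.4 gives $\theta(v)\le8r/L_v$. This proves (6.5).

By (6.5) and Lemma 6.5, every unit either has $k_v+1=\Omega(L_v)$, or lies in the basin of a skew double cycle and has $r/\theta(v)=\Omega(L_v)$. Lemma 6.3 bounds the sum of $w_vL_v$ over the units of the first kind by $O(\mathrm{VC})$. Lemma 6.6 does the same for the units of the second kind. □
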